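# The best approximation ratio for minimum-norm fixed points in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a nonexpansive self-mapping of a uniformly convex Banach space $E$ with a fixed point in the unit ball. We look for an $\varepsilon$-fixed point whose norm is at most $c$ times that of the minimum-norm fixed point, plus $\varepsilon$, using a number of evaluations independent of $T$. We prove that this is possible for all $\varepsilon>0$ exactly when $c\ge\kappa(E)$, a constant defined by Birkhoff–James orthogonality, and that randomization does not lower this threshold. In infinite-dimensional $L_p$, Sobolev and Schatten spaces, $1<p<\infty$, the threshold is Franchetti's constant, and the anchored iteration of Browder and Halpern attains it. The threshold is $1$ exactly when every space finitely representable in $E$ satisfies Opial's condition. We also characterize the uniformly convex spaces in which some algorithm converges strongly, with no prescribed rate, to the minimum-norm fixed point.

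**Keywords** Minimum-norm fixed point · Nonexpansive mapping · $\lambda$-Strict pseudo-contraction · Opial's condition · Oracle complexity

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25 · 46B20

## 1 Introduction

All Banach spaces in this paper are real and nonzero. We write $E^*$ for the dual of $E$, $J$ for the normalized duality mapping, $\rightharpoonup$ for weak convergence and $F(T)$ for the fixed point set of $T$. A mapping is *nonexpansive* if it is $1$-Lipschitz. In a smooth space, $T$ is a *$\lambda$-strict pseudo-contraction*, $0<\lambda<1$, if $A=I-T$ satisfies
$$\langle Ax-Ay,J(x-y)\rangle\ge\lambda\|Ax-Ay\|^2 .$$

A space satisfies *Opial's condition* [1] if $y_n\rightharpoonup y$ and $z\ne y$ imply $\limsup\|y_n-y\|<\limsup\|y_n-z\|$. This holds when $J$ is weakly sequentially continuous [2], and fails in $L_p[0,1]$ for $1<p<\infty$, $p\neq2$. A $2$-uniformly smooth space has a constant $c_E$ such that [3]
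$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+c_E\|y\|^2. \tag{1.1}$$
A space $X$ is *finitely representable* in $E$ if its finite-dimensional subspaces embed in $E$ with distortion arbitrarily close to $1$.

If $E$ is uniformly convex and $T:E\to E$ is nonexpansive with $F(T)\neq\emptyset$, then $F(T)$ is closed and convex. It therefore has a unique element $x_T^*$ of least norm. In Hilbert space, Browder [4] and Halpern [5] showed that the path
$$x_t=(1-t)Tx_t,\qquad 0<t<1, \tag{1.2}$$
converges to $x_T^*$ as $t\to0$. Reich [6] proved its convergence in uniformly smooth spaces, where the limit is the image of $0$ under the sunny nonexpansive retraction onto $F(T)$.

Yao, Liou and Marino [7] found the minimum-norm fixed point of a strict pseudo-contraction in Hilbert space by an explicit scheme. In 2016, Wen, Peng and Hu [8] considered
$$x_{n+1}=P_C\Big((1-\gamma-\alpha_n)x_n+\gamma\sum_{i=1}^\infty\eta_i^nT_ix_n\Big) \tag{1.3}$$
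in a $2$-uniformly smooth space with weakly sequentially continuous $J$, where $P_C$ is a sunny nonexpansive retraction. They stated that the limit is the minimum-norm common fixed point. The last step of the proof of their Theorem 3.1 treats $J$ as linear, and the statement is false in general (Example 3.9).

The problem behind [8] thus remains: how well can the minimum-norm fixed point be approximated outside Hilbert space? The method of Matsushita and Takahashi [9] converges to it in uniformly convex smooth spaces, but each step uses $T$ on its whole domain. Neumann [10] studied the projection onto $F(T)$ in computable analysis. Rates for Halpern-type iterations in normed spaces, such as those in [11, 12], control the residual $\|z-Tz\|$ and do not compare $\|z\|$ with $\|x_T^*\|$.

We allow every method based on evaluations of $T$. An *algorithm* generates points
$$z_1,\qquad z_{n+1}=\Phi_n(Tz_1,\dots,Tz_n),$$
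where the $\Phi_n$ are arbitrary maps. An *$N$-step algorithm* returns $z_N$. In a *randomized* algorithm, $z_1$ and the $\Phi_n$ also depend on a random parameter, and strongly measurable data are assumed to produce strongly measurable points.

Let $\mathcal N(E)$ be the class of nonexpansive $T:E\to E$ having a fixed point in the closed unit ball. For $c\ge1$, call $z$ a *$(c,\varepsilon)$-solution* if
$$\|z-Tz\|\le\varepsilon\qquad\text{and}\qquad\|z\|\le c\|x_T^*\|+\varepsilon .$$
The ratio $c$ is *attainable* if for every $\varepsilon>0$ there are $N$ and a deterministic $N$-step algorithm that returns a $(c,\varepsilon)$-solution for all $T\in\mathcal N(E)$.

For a subspace $V$, write $k\perp V$ if $\|k+v\|\ge\|k\|$ for all $v\in V$. Call a closed subspace $V$ a *$c$-witness* for $x$ if $x\in V$ and
$$\|x\|\le c\|x+k\|\qquad\text{whenever }k\perp V .$$
Define
$$\kappa_m(E)=\inf\{c\ge1:\text{ every }x\in E\text{ has a $c$-witness of dimension}\le m\},\qquad \kappa(E)=\inf_m\kappa_m(E).$$
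The first of these constants, $\mu(E):=\kappa_1(E)$, is the classical metric projection bound [13]. We have $1\le\kappa(E)\le\mu(E)\le2$. For $1<p<\infty$ and $q=p/(p-1)$, Franchetti's constant [14] is
$$C_p=\max_{0<\alpha<1}C_p(\alpha),\qquad C_p(\alpha)=\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.$$
It exceeds $1$ for $p\ne2$. For instance $C_4=1.2115\ldots$, and $C_p\to2$ as $p\to1$ or $p\to\infty$.

In this paper we prove the following for uniformly convex $E$.

* The ratio $c$ is attainable if and only if $c\ge\kappa(E)$. Randomized algorithms have the same threshold (Theorem 3.3).
* The path (1.2) has worst-case ratio exactly $\mu(E)$. In infinite-dimensional $L_p$, Sobolev and Schatten spaces, $\kappa=\mu=C_p$, so this ratio is optimal there (Theorems 3.1 and 3.4).
* In $\ell_p^d$, $p\neq2$, a fixed ratio below $C_p$ at a small fixed accuracy costs $\Omega(d)$ deterministic or $\Omega(\sqrt{d/\log d})$ randomized evaluations (Theorem 3.5).
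* The ratio $1$ is attainable if and only if every space finitely representable in $E$ satisfies Opial's condition (Theorem 3.6).
* Strong convergence to $x_T^*$, with no rate, can be achieved if and only if every point has a separable $1$-witness (Theorem 3.7).

## 2 Preliminaries

From now on $E$ is uniformly convex. Standard facts on such spaces, including Browder's demiclosedness principle and the uniqueness of asymptotic centers, can be found in [15]. We write $\Pi_V$ for the metric projection onto a closed subspace $V$. Thus $k-\Pi_Vk\perp V$ and $\|\Pi_Vk\|\le2\|k\|$. For $0\le t\le2$ put
$$\Delta(t)=\inf\Big\{\max(\|a\|,\|b\|)-\Big\|\frac{a+b}2\Big\|:\ \|a\|,\|b\|\le2,\ \|a-b\|\ge t\Big\}.$$
This function is nondecreasing, and uniform convexity makes it positive for $t>0$. We also write $\hat h=h/\max(1,\|h\|)$.

**Lemma 2.1** *Let $\|k\|\le1$.*

(a) *For every closed subspace $V$, $\ \|k-\Pi_Vk\|\le\|k\|-\Delta(\|\Pi_Vk\|)$.*

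(b) *Let $f\in E^*$ satisfy $\|f\|=1$ and $f(k)=\|k\|$. If $|f(\hat h)|\le\Delta(\|\hat h\|)$, then $\|k-h\|\ge\|k\|+\frac12\Delta(\|\hat h\|)$.*

*Proof* For (a), put $v=\Pi_Vk$, take $a=k$ and $b=k-v$, and use $\|k-v\|\le\|k-v/2\|$. For (b), we may assume $h\neq0$. Then
$$\max(\|k\|,\|k-\hat h\|)\ge f(k-\hat h/2)+\Delta(\|\hat h\|)\ge\|k\|+\tfrac12\Delta(\|\hat h\|)>\|k\|.$$
This gives the bound for $\|k-\hat h\|$. Convexity of $t\mapsto\|k-t\hat h\|$ extends it to all $t\ge1$. □

For $0<\varepsilon\le1$ put $t=\varepsilon/4$ and $n=\lceil t^{-1}\log(1/t)\rceil$. Define $H_\varepsilon z=y_n$, where
$$y_0=z,\qquad y_{i+1}=tz+(1-t)Ty_i. \tag{2.1}$$
This is Halpern's iteration with anchor $z$ and a constant parameter.

**Lemma 2.2** *If $T$ is nonexpansive, $w\in F(T)$ and $x=H_\varepsilon z$, then*
$$\|x-w\|\le\|z-w\|,\qquad \|x-Tx\|\le\varepsilon\|z-w\|.$$

*Proof* The first bound follows by induction. Next, $\|y_{n+1}-y_n\|\le(1-t)^n\|z-Tz\|\le2t\|z-w\|$, while $\|y_{n+1}-Ty_n\|=t\|z-Ty_n\|\le2t\|z-w\|$. Add these estimates. □

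**Lemma 2.3** *Let $V$ be a subspace, $x\in V$ and $0\ne k\perp V$. There is $f\in E^*$ with $\|f\|=1$, $f|_V=0$ and $f(k)=\|k\|$. The mapping*
$$Tz=x+f(z)\,k/\|k\|$$
*is nonexpansive, is equal to $x$ on $V$, and fixes $x+k$.*

*Proof* The functional $v+sk\mapsto s\|k\|$ has norm one on $V+\mathbb Rk$. Extend it by the Hahn–Banach theorem. The other assertions are immediate. □

**Lemma 2.4** *For every $\tau>0$ there is $n=n(E,\tau)$ with the following property. For every strongly measurable random vector $Y$ with $\|Y\|\le1$, there are $y_1,\dots,y_n\in E$ such that $\mathbb E|f(Y)|\le\tau$ whenever $\|f\|\le1$ and $f(y_1)=\dots=f(y_n)=0$.*

*Proof* The space $E$ has Rademacher type $\sigma>1$ [16]. Let $Y_i$ be independent copies of $Y$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [17, Chapters 4 and 6] give
$$\mathbb E\sup_{\|f\|\le1}\Big(\mathbb E|f(Y)|-\frac1n\sum_{i=1}^n|f(Y_i)|\Big)\le\frac2n\,\mathbb E\Big\|\sum_{i=1}^n\epsilon_iY_i\Big\|\le Cn^{1/\sigma-1},$$
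where $C$ depends only on $E$. The supremum is measurable because $Y$ is essentially separably valued. Choose $n$ so that the right side is less than $\tau$, and take a realization for which the supremum is at most $\tau$. □

**Lemma 2.5** ([14]; see [18, (6) and (10)]) *On any probability space, $\|\zeta-\mathbb E\zeta\|_p\le C_p\|\zeta\|_p$ for every real $\zeta\in L_p$.*

We give $\ell_p^d$ the norm $(d^{-1}\sum_l|z_l|^p)^{1/p}$, so that $\mathbf1=(1,\dots,1)$ is a unit vector. Put $j_p(s)=|s|^{p-1}\operatorname{sgn}s$.

**Lemma 2.6** *Let $1<p<\infty$, $p\ne2$. There is a random variable $\xi$ with two values $\xi_-<0<\xi_+$ such that*
$$\mathbb E\,j_p(\xi)=0,\qquad\|1+\xi\|_p=1/C_p .$$
*With $B=\max|1+\xi_\pm|^p$, the following hold.*

(a) *If $\mathbf1\in V\subset\ell_p^d$ and $\dim V\le m$, there is $k\perp V$ with $\|\mathbf1+k\|^p\le C_p^{-p}+Bm/d$.*

(b) *There is $\beta>0$ such that $\mathbb E\exp\big(-\beta(|\xi-s|^p-|\xi|^p)\big)\le1$ for all $s\in\mathbb R$.*

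*Proof* Take a two-point space with probabilities $t$ and $1-t$, and put
$$\theta=\big((1-t)^{q-1},-t^{q-1}\big),\qquad\varphi=\big(t^{q-2},(1-t)^{q-2}\big).$$
Then $\mathbb Ej_p(\theta)=0$ and $\mathbb E\varphi\theta=0$. Let $Z=t^{q-1}+(1-t)^{q-1}$ and $\alpha=t^{q-1}/Z$. We have
$$\mathbb E\varphi=Z,\qquad \mathbb E\varphi^q=Z^{q-1}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big),\qquad Z^{p-1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)=1 .$$
By duality, $\min_s\|1+s\theta\|_p=\mathbb E\varphi/\|\varphi\|_q=1/C_p(\alpha)$. Choose $t$ so that $C_p(\alpha)=C_p$, and let $\xi=s\theta$ for the minimizing $s$. This $s$ is nonzero because $C_p>1$.

(a) Consider the polytope of those $y\in[j_p(\xi_-),j_p(\xi_+)]^d$ that annihilate $V$. It contains $0$. At an extreme point $y$, at most $m$ coordinates are not endpoints. Put $k_l=j_p^{-1}(y_l)$. Since $j_p(k)$ annihilates $V$, we have $k\perp V$.

Write $y_l=\lambda_lj_p(\xi_+)+(1-\lambda_l)j_p(\xi_-)$. Since $\sum y_l=0$, the mean of the $\lambda_l$ is $\mathbb P(\xi=\xi_+)$. At an endpoint,
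$$|1+k_l|^p=\lambda_l|1+\xi_+|^p+(1-\lambda_l)|1+\xi_-|^p,$$
and at the other coordinates $|1+k_l|^p\le B$. Averaging over $l$ proves (a).

(b) Put $G_s=|\xi-s|^p-|\xi|^p$. It is nonnegative for $|s|\ge R:=2\max|\xi_\pm|$. The function $s\mapsto\mathbb EG_s$ is strictly convex. At $0$ it vanishes together with its derivative, and its second derivative is positive. Hence there are $a,A>0$ with $\mathbb EG_s\ge as^2$ and $|G_s|\le A|s|$ for $|s|\le R$. Now use $e^{-u}\le1-u+u^2$ for $|u|\le1$, with $\beta\le\min\{1/(AR),a/A^2\}$. □

## 3 Main results

We begin with the ratio achieved by anchoring at the origin.

**Theorem 3.1** *Let $E$ be uniformly convex and $T\in\mathcal N(E)$. The path (1.2) satisfies*
$$\|x_t\|\le\mu(E)\|x_T^*\|,\qquad0<t<1 .$$
*The point $H_\varepsilon0$, computed with $O(\varepsilon^{-1}\log(2/\varepsilon))$ evaluations, is a $(\mu(E),\varepsilon)$-solution. For every $1\le c<\mu(E)$ there is $T\in\mathcal N(E)$ whose path converges to a point of norm greater than $c\|x_T^*\|$.*

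*Proof* Write $w=x_T^*$, and assume $x_t\neq0$. Since $Tx_t=x_t/(1-t)$, the convex function $s\mapsto\|sx_t-w\|$ is no larger at $1/(1-t)$ than at $1$. It therefore has a minimizer $s_0\ge1$. Then $w-s_0x_t\perp\mathbb Rx_t$, and so
$$\|x_t\|\le\|s_0x_t\|\le\mu(E)\|w\|.$$
For $z=0$, (2.1) is the Picard iteration of $(1-t)T$. Thus $\|H_\varepsilon0-x_t\|\le t\|x_t\|\le\varepsilon$ for $t=\varepsilon/4$. Lemma 2.2 bounds the residual.

If $c<\mu(E)$, there are a unit vector $x$ and $k\perp\mathbb Rx$ with $c\|x+k\|<1$. For the mapping of Lemma 2.3 with $V=\mathbb Rx$, we have $x_t=(1-t)x\to x$, while $\|x_T^*\|\le\|x+k\|$. □

The equality $\mu(E)=1$ says that Birkhoff–James orthogonality is symmetric. In dimension at least three this characterizes Hilbert spaces [19].

To improve on $\mu(E)$ we move the anchor. Suppose that a subspace $V_x$ of dimension at most $m$ is given for each $x\in E$. Fix $\varepsilon,\eta\in(0,1)$ and put $\delta=\Delta(\eta)$. Let $G_x$ be a $\delta/2$-net of the ball of radius $2$ in $V_x$, with at most $(1+8/\delta)^m$ points. Define
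$$L_0=\{H_\varepsilon0\},\qquad L_{j+1}=\{H_\varepsilon(x+g):x\in L_j,\ g\in G_x\},\qquad L=\bigcup_{j\le2/\delta}L_j. \tag{3.1}$$
The set $L$ and the residuals of its points are computed with a number of evaluations bounded in terms of $m$, $\varepsilon$ and $\delta$.

**Lemma 3.2** *Let $T\in\mathcal N(E)$ and $w\in F(T)$ with $\|w\|\le1$. There are $x\in L$ and $v\in V_x$ such that*
$$\|x-Tx\|\le\varepsilon,\qquad\|v\|\le\eta,\qquad\|w-x-v\|\le1,\qquad w-x-v\perp V_x .$$

*Proof* Suppose that $x\in L_j$ has residual at most $\varepsilon$ and that $\|x-w\|\le1-j\delta/2$. By Lemma 2.2 this holds for $j=0$. Put $v=\Pi_{V_x}(w-x)$. If $\|v\|\le\eta$, we are done.

Otherwise Lemma 2.1(a) gives $\|w-x-v\|\le1-j\delta/2-\delta$. In particular $j+1\le2/\delta$. Choose $g\in G_x$ within $\delta/2$ of $v$. By Lemma 2.2, $H_\varepsilon(x+g)$ satisfies our supposition with $j+1$ in place of $j$. The second alternative can occur only finitely often. □

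The next theorem is the main result of the paper.

**Theorem 3.3** *Let $E$ be a uniformly convex Banach space.*

(a) *Every ratio $c\ge\kappa(E)$ is attainable.*

(b) *Let $1\le c<\kappa(E)$. There is $\varepsilon>0$ with the following property. For every $N$, every $\pi\in(0,1)$ and every randomized $N$-step algorithm, there is $T\in\mathcal N(E)$ for which the algorithm returns a $(c,\varepsilon)$-solution with probability at most $\pi$.*

*Proof* (a) Let $c'=\kappa(E)+\varepsilon/2$, where $0<\varepsilon<1$. For some $m$, each $x$ has a $c'$-witness $V_x$ of dimension at most $m$. Run (3.1) with $\eta=\varepsilon/(2c')$. Among the points of $L$ with residual at most $\varepsilon$, return one of least norm. Lemma 3.2 with $w=x_T^*$ supplies such a point $x$ with
$$\|x\|\le c'\|w-v\|\le\kappa(E)\|w\|+\varepsilon .$$

(b) Choose $b$ and $\varepsilon>0$ with
$$1/\kappa(E)<b<1/c,\qquad c(b+\varepsilon)+3\varepsilon<1 .$$
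Then
$$\|x_T^*\|\le b+\varepsilon\ \Longrightarrow\ \|Tz\|<1-\varepsilon\ \text{ for every $(c,\varepsilon)$-solution }z. \tag{3.2}$$

Fix an integer $M\ge2N/\pi$. Choose positive numbers $a_1,\dots,a_N$ with
$$10Ma_1\le\varepsilon,\qquad10Ma_{i+1}\le\min\{2^{-i}a_i,\ \tfrac12\Delta(a_i/2)\}.$$
Put $\tau=\pi\Delta(a_N)/(2N)$ and $m=n(E,\tau)+1$, with $n(E,\tau)$ from Lemma 2.4. Since $\kappa_m(E)>1/b$, some unit vector $e$ has no $(1/b)$-witness of dimension at most $m$.

*Step 1. A fixed point that cannot be located exactly.* Let $s=(s_1,\dots,s_N)$ be uniformly distributed on $\{1,\dots,M\}^N$, independently of the algorithm. Put $u_0=e$ and $u_i=u_{i-1}+5s_ia_ie$. Then
$$\|u_N-e\|\le\varepsilon,\qquad\|u_N-u_i\|\le10Ma_{i+1}\le a_i/2\quad(1\le i<N).$$
The closed balls $B(u_i,2a_i)$ are nested and decreasing. Define
$$\chi_i(z)=\min\{1,(2-\|z-u_i\|/a_i)^+\},\qquad S^{(j)}z=u_1+\sum_{1\le i<j}\chi_i(z)(u_{i+1}-u_i).$$
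The mapping $S^{(j)}$ depends only on $s_1,\dots,s_j$. We can write
$$S^{(N)}z=u_N-\psi(z)e,\qquad\psi=\sum_{1\le i<N}5s_{i+1}a_{i+1}(1-\chi_i)\ge0 .$$
The Lipschitz constant of $\psi$ is at most $\sum5Ma_{i+1}/a_i\le1$, and $\|S^{(N)}z\|\ge1$ for all $z$. Moreover,
$$\psi(z)\le\tfrac12\Delta\big(\min\{1,\|z-u_N\|\}\big). \tag{3.3}$$
Indeed, suppose $\psi(z)>0$, and let $i$ be the first index with $\|z-u_i\|>a_i$. Then $\|z-u_N\|\ge a_i/2$ and $\psi(z)\le10Ma_{i+1}\le\frac12\Delta(a_i/2)$.

Run the algorithm, answering its $j$th point $z_j$ by $S^{(j)}z_j$. Then $z_j$ depends only on the random parameter and on $s_1,\dots,s_{j-1}$. Given these, the $M$ possible balls $B(u_j,2a_j)$ are disjoint. So with probability at least $1-N/M\ge1-\pi/2$, we have $z_j\notin B(u_j,2a_j)$ for all $j\le N$. Since the balls are nested, on this event
$$S^{(j)}z_j=S^{(N)}z_j,\qquad\|z_j-u_N\|\ge a_N\qquad(j\le N). \tag{3.4}$$

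*Step 2. A direction that the algorithm does not see.* Put $h_j=z_j-u_N$. Let $Y=\hat h_j$ for an independent, uniformly chosen index $j\le N$. Let $V$ be the span of $e$ and the vectors that Lemma 2.4 assigns to $Y$. This is a deterministic subspace of dimension at most $m$.

By the choice of $e$, there is $k\perp V$ with $\|e+k\|<b$. Note that $0<\|k\|\le\|e+k\|<1$. Take $f$ from Lemma 2.3. Then $\mathbb E|f(Y)|\le\tau$. By Markov's inequality, with probability at least $1-\pi/2$,
$$|f(\hat h_j)|\le\Delta(a_N)\qquad(j\le N). \tag{3.5}$$

*Step 3. Adding a fixed point of small norm.* Put $w=u_N+k$ and $D(z)=\|z-w\|-\|k\|$. Write $D^+$ and $D^-$ for the positive and negative parts of $D$, and define
$$T_sz=u_N+D^-(z)\frac{k}{\|k\|}-\min\{\psi(z),D^+(z)\}\,e .$$
On each of the sets $\{D\le0\}$ and $\{D\ge0\}$, only one coefficient varies, and it is $1$-Lipschitz. If $D(z)<0<D(z')$, then
$$\|T_sz-T_sz'\|\le D(z')-D(z)\le\|z-z'\|.$$
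Thus $T_s$ is nonexpansive. It fixes $w$, and $\|w\|\le b+\varepsilon<1$.

Suppose that (3.4) and (3.5) hold, which has probability at least $1-\pi$. Lemma 2.1(b) and (3.3) give
$$D(z_j)=\|k-h_j\|-\|k\|\ge\tfrac12\Delta(\|\hat h_j\|)\ge\psi(z_j).$$
Hence $T_sz_j=S^{(N)}z_j=S^{(j)}z_j$ for all $j\le N$. So $z_1,\dots,z_N$ is also the run of the algorithm on $T_s$, and $\|T_sz_N\|\ge1$. By (3.2), $z_N$ is not a $(c,\varepsilon)$-solution. Averaging over $s$ yields one $T_s$ on which the algorithm succeeds with probability at most $\pi$. □

We now compute the threshold in the classical spaces.

**Theorem 3.4** *Let $1<p<\infty$. Suppose that every two-dimensional subspace of $E$ embeds isometrically in an $L_p$ space. Suppose also that, for each $d$, some isometric copy of $\ell_p^d$ in $E$ is the range of a linear projection of norm one. Then*
$$\kappa(E)=\mu(E)=C_p .$$
*This applies to every infinite-dimensional $L_p(\nu)$, including $\ell_p$, to the Schatten class $S_p$, and to $W^{l,p}(\Omega)$ with the norm $(\sum_{|\alpha|\le l}\|D^\alpha u\|_p^p)^{1/p}$, where $\Omega\subset\mathbb R^n$ is open and nonempty. In these spaces the iteration (2.1) anchored at $0$ attains the best possible ratio.*

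*Proof* The first hypothesis makes $E$ uniformly convex. It also reduces the bound $\mu(E)\le C_p$ to the case $E=L_p(\nu)$. Let $k\perp\mathbb Rx$ there, with $\|k\|=1$, so that $\int j_p(k)x\,d\nu=0$.

On $A=\{k\ne0\}$, equipped with the probability measure $|k|^pd\nu$, the function $\zeta=(x+k)/k$ has mean $1$. Thus $x/k=\zeta-\mathbb E\zeta$, and Lemma 2.5 gives $\|x1_A\|\le C_p\|(x+k)1_A\|$. Off $A$ we have $x=x+k$. Hence $\mu(E)\le C_p$, which settles the case $p=2$.

Let $p\ne2$, and let $P$ be a norm-one projection onto $\ell_p^d\subset E$. Given $V\ni\mathbf1$ of dimension at most $m$, apply Lemma 2.6(a) to $PV$. The resulting $k$ satisfies $\|k+v\|\ge\|k+Pv\|\ge\|k\|$ for $v\in V$. Therefore
$$\kappa_m(E)\ge(C_p^{-p}+Bm/d)^{-1/p}.$$
Let $d\to\infty$ to obtain $\kappa(E)\ge C_p$.

The space $W^{l,p}(\Omega)$ is a subspace of an $L_p$ space. In it, as in $L_p(\nu)$, disjointly supported functions span the required copies of $\ell_p^d$. In $S_p$ one uses diagonal operators, together with Heinävaara's theorem that every real two-dimensional subspace of $S_p$ embeds isometrically in $L_p$ [20]. □

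In finite dimensions every ratio is attainable, since one may take $V_x=E$. The threshold then appears in the cost.

**Theorem 3.5** *Let $1<p<\infty$, $p\ne2$ and $1\le c<C_p$. There are $\varepsilon,a>0$, depending only on $p$ and $c$, such that the following hold for all $d\ge2$.*

(a) *A deterministic $N$-step algorithm that returns a $(c,\varepsilon)$-solution for every $T\in\mathcal N(\ell_p^d)$ has $N\ge ad$.*

(b) *A randomized $N$-step algorithm that does so with probability at least $1/2$ for every such $T$ has $N\ge a\sqrt{d/\log d}$.*

*Proof* Choose $b\in(1/C_p,1/c)$ and $\varepsilon>0$ with $c(b+\varepsilon)+3\varepsilon<1$, so that (3.2) holds.

(a) Run the algorithm on the constant mapping $\mathbf1$, and let $V$ be the span of $\mathbf1,z_1,\dots,z_N$. If $N<ad$ and $a$ is small, Lemma 2.6(a) gives $k\perp V$ with $\|\mathbf1+k\|\le b$. The mapping of Lemma 2.3 with $x=\mathbf 1$ produces the same run and satisfies $Tz_N=\mathbf1$. This contradicts (3.2).

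(b) Suppose $N<a\sqrt{d/\log d}$. Put $n=\lceil N/\varepsilon\rceil$ and $K=\lfloor d/n\rfloor$. For small $a$ we have $n\le d$ and
$$K\ge\frac Kn\ge\frac{\varepsilon^2\log d}{8a^2}. \tag{3.6}$$
By composing with a coordinate projection, it suffices to construct the mappings on $\ell_p^{nK}$. Split the coordinates into $n$ blocks of size $K$, and write $|\cdot|$ for the norm of $\ell_p^K$.

Let $\xi^1,\dots,\xi^n\in\ell_p^K$ be independent. Each consists of $K$ independent copies of $\xi$, conditioned on the number of entries $\xi_+$ being $\lfloor(K+1)\mathbb P(\xi=\xi_+)\rfloor$. This number is a mode of the binomial distribution, so the conditioning event has probability at least $1/(K+1)$.

The norm $r=|\xi^i|$ is deterministic, and $r\ge r_0:=\min|\xi_\pm|$. For small $a$, (3.6) gives $|\mathbf1+\xi^i|^p\le C_p^{-p}+B/K\le b^p$. Put $\rho=1-\varepsilon/n$, so that $\rho^p\le1-\varepsilon/n$. By Lemma 2.6(b) and Markov's inequality, every fixed $y\in\ell_p^K$ satisfies
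$$\mathbb P\big(|y-\xi^i|<\rho r\big)\le(K+1)\exp(-\beta\varepsilon r_0^pK/n). \tag{3.7}$$

Let $k^i=\rho^i\xi^i$, where $\rho^i$ is the $i$th power of $\rho$. For $z=\mathbf1+(z^1,\dots,z^n)$, define $Tz=\mathbf1+(y^1,\dots,y^n)$ by
$$y^1=k^1,\qquad y^{i+1}=\Big(1-\frac{|z^i-k^i|}{|k^{i+1}|}\Big)^+k^{i+1}.$$
Each $y^{i+1}$ is a $1$-Lipschitz function of $z^i$, so $T$ is nonexpansive. It fixes $\mathbf1+(k^1,\dots,k^n)$. This point has norm at most $b+\varepsilon$, because $1-\varepsilon\le\rho^i\le1$.

Let $T^{(j)}$ be obtained by replacing $y^i$ with $0$ for $i>j$. It depends only on $\xi^1,\dots,\xi^j$. Run the algorithm, answering $z_j$ by $T^{(j)}z_j$. Then $z_j$ is independent of $\xi^j,\dots,\xi^n$. We have $Tz_j=T^{(j)}z_j$ unless $|\rho^{-i}z_j^i-\xi^i|<\rho r$ for some $i\ge j$. By (3.6) and (3.7), the probability that this happens for some $j\le N$ is at most
$$2d^2\exp\Big(-\frac{\beta\varepsilon^3r_0^p\log d}{8a^2}\Big),$$
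which is less than $1/2$ for small $a$.

Outside that event, $z_1,\dots,z_N$ is the run on $T$, and $Tz_N$ equals $1$ on the last $n-N$ blocks. Hence $\|Tz_N\|\ge(1-N/n)^{1/p}\ge1-\varepsilon$. By (3.2) and averaging, the algorithm succeeds with probability less than $1/2$ on some $T$. □

Next we identify the spaces in which the Hilbert space guarantee can be recovered.

**Theorem 3.6** *For a uniformly convex space $E$, the following are equivalent.*

(a) *The ratio $1$ is attainable, that is, $\kappa(E)=1$.*

(b) *Every Banach space finitely representable in $E$ satisfies Opial's condition.*

(c) *For every $\eta>0$ there is $m$ such that each $g\in E^*$ with $\|g\|\le1$ admits a subspace $V$ of dimension at most $m$ with $|g(k)|\le\eta\|k\|$ for all $k\perp V$.*

(d) *For every $\varepsilon>0$ there is $N$ such that, for each convex $1$-Lipschitz $\Theta:E\to\mathbb R$, some deterministic $N$-step algorithm returns, for all $T\in\mathcal N(E)$, a point $z$ with*
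$$\|z-Tz\|\le\varepsilon,\qquad\Theta(z)\le\min\{\Theta(w):w\in F(T),\ \|w\|\le1\}+\varepsilon .$$

*Proof* Let $X$ be the ultrapower of $E$ along a free ultrafilter on $\mathbb N$. It is uniformly convex and finitely representable in $E$. It contains isometrically every separable space finitely representable in $E$ [21]. So (b) holds if and only if $X$ satisfies Opial's condition.

(a)⇒(b). Let $y_n\rightharpoonup y$ in $X$. Choose a free ultrafilter $\mathcal W$ such that $\phi(z)=\lim_{\mathcal W}\|y_n-z\|$ satisfies $\phi(y)=\limsup\|y_n-y\|$. By uniform convexity, $\phi$ has a unique minimizer $x$. It suffices to show that $x=y$. We first claim that
$$\|x-z\|\le\phi(z)\qquad(z\in X). \tag{3.8}$$

By translation we may take $z=0$. Fix $c>1$, and write $x=(x_i)$ and $y_n=(y_{n,i})$. Choose $c$-witnesses $V_i$ for $x_i$ of bounded dimension. Their ultraproduct is a finite-dimensional subspace of $X$. It contains the bounded sequence
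$$v_n=\big(\Pi_{V_i}(y_{n,i}-x_i)\big)_i ,$$
which therefore has a norm limit $v$ along $\mathcal W$. Since $\|y_n-x-v_n\|\le\|y_n-x\|$, we get $\phi(x+v)\le\phi(x)$, and so $v=0$. The witness property gives $\|x\|\le c\|y_n-v_n\|$. Hence $\|x\|\le c\,\phi(0)$, and (3.8) follows.

Let $e$ be a unit vector at which the norm of $X$ is Fréchet differentiable, with derivative $g$. Taking $z=y-te$ in (3.8), we obtain, as $t\to\infty$,
$$t+g(x-y)\le\|te+x-y\|\le\lim_{\mathcal W}\|te+y_n-y\|=t+o(1).$$
Thus $g(x-y)\le0$. Such vectors $e$ are dense in the unit sphere of a reflexive space [22]. If $x\neq y$, choosing $e$ near $(x-y)/\|x-y\|$ gives a contradiction.

(b)⇒(c). Suppose that (c) fails for $\eta$. For each $m$ there is then a functional $g_m$, with $\|g_m\|\le1$, for which we can choose successively unit vectors $k_1^m,\dots,k_m^m$ such that
$$k_j^m\perp\operatorname{span}\{k_i^m:i<j\},\qquad g_m(k_j^m)>\eta .$$
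In $X$ we obtain $g\in X^*$ and unit vectors $k_j$ with
$$k_j\perp\operatorname{span}\{k_i:i<j\},\qquad g(k_j)\ge\eta\qquad(j\ge1). \tag{3.9}$$
A subsequence converges weakly to some $y$, and $y\ne0$ because $g(y)\ge\eta$. As $y$ lies in the closed span of the $k_i$, (3.9) gives $\liminf\|k_j-y\|\ge1=\lim\|k_j\|$. This contradicts Opial's condition.

(c)⇒(d). Let $\eta=\varepsilon/2$. For each $x$ choose a subgradient $g_x$ of $\Theta$ at $x$, and let $V_x$ be the subspace given by (c). Run (3.1), and minimize $\Theta$ over the points of $L$ with residual at most $\varepsilon$. For $w$, $x$ and $v$ as in Lemma 3.2,
$$\Theta(w)\ge\Theta(x)+g_x(w-x-v)+g_x(v)\ge\Theta(x)-2\eta .$$

(d)⇒(a). Take $\Theta=\|\cdot\|$. □

By the Maurey–Pisier theorem [23], condition (b) forces an infinite-dimensional $E$ to have every type below $2$ and every cotype above $2$. Otherwise some $L_p[0,1]$ with $p\ne2$ would be finitely representable in $E$. In particular, no uniformly convex renorming of $\ell_p$ or $L_p[0,1]$, $p\ne2$, makes the ratio $1$ attainable.

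We now drop the requirement of a rate. An algorithm may run forever and produce outputs $x_n$, each determined by finitely many evaluations.

**Theorem 3.7** *Let $E$ be uniformly convex. The following are equivalent.*

(a) *Some deterministic algorithm produces $x_n\to x_T^*$ in norm for every nonexpansive $T:E\to E$ with $F(T)\neq\emptyset$.*

(b) *Every $x\in E$ has a separable $1$-witness.*

*These conditions hold if $E$ is separable or satisfies Opial's condition. They fail in some nonseparable $L_p$ space for each $1<p<\infty$, $p\ne2$.*

*Proof* (b)⇒(a). Fix separable $1$-witnesses $V_x$ and a countable dense subset of each. Starting from $0$, generate a countable set $Q=\{q_1,q_2,\dots\}$ that is closed under rational linear combinations and under $T$, and contains the chosen subset of $V_x$ whenever it contains $x$. Each $q_i$ requires finitely many evaluations. The closure $Y$ of $Q$ is a $T$-invariant subspace.

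Put $w=x_T^*$ and $y=\Pi_Yw$. Since $Ty\in Y$ and $\|Ty-w\|\le\|y-w\|$, we have $Ty=y$. Since $w-y\perp Y$, we have $\|x\|\le\|x+w-y\|$ for all $x\in Q$. Letting $x\to y$ gives $\|y\|\le\|w\|$. Thus $w=y\in Y$.

Let $x_n$ have least norm among those points $H_{1/n}q_i$, $i\le n$, whose residual is at most $n^{-1/2}$. If there is none, put $x_n=0$. By Lemma 2.2, for each fixed $i$ the point $H_{1/n}q_i$ qualifies for large $n$, and its norm is at most $\|w\|+\|q_i-w\|$. Hence
$$\limsup\|x_n\|\le\|w\|,\qquad x_n-Tx_n\to0 .$$
By demiclosedness, every weak cluster point of $\{x_n\}$ is a fixed point, and therefore equals $w$. Uniform convexity now gives $x_n\to w$.

(a)⇒(b). Run the algorithm on the constant mapping $x$, so that $x_n\to x$. Let $V$ be the closed span of $x$ and all points evaluated. For $0\neq k\perp V$, the mapping of Lemma 2.3 produces the same run. Its minimum-norm fixed point must therefore be $x$, and so $\|x\|\le\|x+k\|$.

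If $E$ is separable, take $V_x=E$. Suppose that $E$ satisfies Opial's condition, and let $\|g\|=1$ and $g(x)=\|x\|$. As shown above, no infinite sequence of unit vectors satisfies (3.9). Selecting such vectors for as long as possible gives, for each $\eta>0$, a finite-dimensional $V_\eta$ with $|g(k)|\le\eta\|k\|$ for $k\perp V_\eta$. Let $V$ be the closed span of $x$ and all $V_{1/l}$, $l\in\mathbb N$. Then $k\perp V$ implies $g(k)=0$, so $V$ is a $1$-witness for $x$.

Finally, consider $L_p$ over an uncountable power of the probability space carrying $\xi$. A separable subspace $V$ depends on countably many coordinates. A copy $k$ of $\xi$ in another coordinate satisfies $k\perp V$ and $\|1+k\|=1/C_p<1$. So the constant function $1$ has no separable $1$-witness. □

**Corollary 3.8** *Let $E$ be uniformly convex and $2$-uniformly smooth, and let $P_C$ be a nonexpansive retraction of $E$ onto a closed convex set $C$. Let $T_i:C\to C$, $i\ge1$, be $\lambda$-strict pseudo-contractions with $F=\bigcap_iF(T_i)\neq\emptyset$. Let $\eta_i>0$ and $\sum\eta_i=1$. If $E$ is separable or $J$ is weakly sequentially continuous, then an algorithm that evaluates $P_C$ and $\sum\eta_iT_i$ converges strongly to the minimum-norm point of $F$.*

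*Proof* Put $W=\sum\eta_iT_i$. The series converges because the $T_i$ are uniformly Lipschitz and have a common fixed point. With $a_i=(I-T_i)x-(I-T_i)y$, we have
$$\Big\langle\sum\eta_ia_i,J(x-y)\Big\rangle\ge\lambda\sum\eta_i\|a_i\|^2\ge\lambda\Big\|\sum\eta_ia_i\Big\|^2 .$$
So $W$ is a $\lambda$-strict pseudo-contraction, and taking $y\in F$ shows that $F(W)=F$. Let $0<\gamma\le\min\{1,2\lambda/c_E\}$. By (1.1), $((1-\gamma)I+\gamma W)P_C$ is nonexpansive on $E$, and its fixed point set is $F$. Apply Theorem 3.7 and [2]. □

The following examples show that the hypotheses of [8] do not decide whether the ratio $1$ is attainable.

**Example 3.9** On $\ell_2$, with coordinates $z_0,z_1,\dots$, unit vectors $e_0,e_1,\dots$ and Euclidean norm $|\cdot|$, put $\|0\|=0$ and
$$\|z\|^2=|z|^2+\theta\,|z|^{-2}z_0\sum_{i\ge1}z_i^3\qquad(z\ne0).$$
The perturbation is even and $2$-homogeneous, and has a Lipschitz derivative. For small $\theta>0$, the formula therefore defines an equivalent norm with
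$$\tfrac13\|h\|^2\le\|z+h\|^2-\|z\|^2-2\langle h,Jz\rangle\le3\|h\|^2. \tag{3.10}$$
Call this space $X$. It fails Opial's condition, because $e_n\rightharpoonup0$, $\|e_n\|=1$ for $n\ge1$, and
$$\|e_n+te_0\|^2=1+t^2+\frac{\theta t}{1+t^2}<1$$
for small $t<0$.

Let $E$ be the $\ell_2$-sum of the subspaces $\operatorname{span}\{e_0,\dots,e_n\}$ of $X$. It satisfies (3.10), so it is uniformly convex and $2$-uniformly smooth. Its duality mapping acts separately on the finite-dimensional summands, so it is weakly sequentially continuous. By the left inequality in (3.10), every nonexpansive mapping of $E$ is a $\frac16$-strict pseudo-contraction.

Since $X$ is finitely representable in $E$, Theorem 3.6 gives $\mu(E)\ge\kappa(E)>1$. Let $T$ and $x$ be as at the end of the proof of Theorem 3.1, with $c=1$. Take $C=E$, $T_i=T$, $x_1=0$, $\alpha_n\to0$ and a small $\gamma>0$. Then (1.3) reads $x_{n+1}=(1-\gamma-\alpha_n)x_n+\gamma x$, and it converges to $x\neq x_T^*$. By Theorem 3.3, no other algorithm attains the ratio $1$ for these strict pseudo-contractions.

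**Example 3.10** Let $E$ be the $\ell_2$-sum of spaces $\ell_{p_n}^{d_n}$, where $p_n\downarrow2$ and $d_n^{1/2-1/p_n}\to\infty$. It is uniformly convex and $2$-uniformly smooth, has weakly sequentially continuous $J$, and is not isomorphic to a Hilbert space.

An ultrapower of $E$ splits as $E\oplus_2Z$, where $Z$ consists of the classes whose limit in each summand is zero. In $\ell_p$, $p\ge2$, we have
$$\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2(p-1)\|b\|^2 .$$
Since $p_n\to2$, the parallelogram law holds in $Z$. The ultrapower is thus an $\ell_2$-sum of finite-dimensional spaces, and so it satisfies Opial's condition. Hence $\kappa(E)=1<\mu(E)$. Here the scheme (3.1) recovers the Hilbert space guarantee, and anchoring at the origin does not.

**Remark 3.11** Our results are related to earlier work as follows.

(i) For uniformly convex spaces, Corollary 3.8 achieves the conclusion sought in [8], by a different algorithm. The separable case of Theorem 3.7 is an elementary dense search; see [10] for related computability results.

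(ii) The lower bounds use the resisting-oracle method of Nemirovsky and Yudin [24]. Revealing one hidden piece per step to a randomized algorithm is a standard device; see [25]. The variable $\xi$ is the two-point extremal of [14, 18] after a change of density, and it is in the spirit of Opial's example [1].

(iii) Wu [26] studies approximate Birkhoff–James orthogonality on subspaces of finite codimension, a condition close to Theorem 3.6(c). That paper obtains the same restriction on type and cotype, and uses an extreme-point argument similar to Lemma 2.6(a). The link between Opial's condition and asymptotic centers is known; see [27]. To our knowledge, the algorithmic thresholds in Theorems 3.3–3.6 are new.

(iv) We count only evaluations of $T$. The cost of (3.1) is exponential in $m/\delta$, and we do not claim that it is optimal. Nor do we claim that the bounds of Theorem 3.5 are sharp in $d$.

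## References

1. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
2. Gossez, J.P., Lami Dozo, E.: Some geometric properties related to the fixed point theory for nonexpansive mappings. Pac. J. Math. **40**, 565–573 (1972)
3. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
4. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
5. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
6. Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
7. Yao, Y.H., Liou, Y.C., Marino, G.: Strong convergence of some algorithms for λ-strict pseudo-contractions in Hilbert space. Bull. Aust. Math. Soc. **85**, 232–240 (2012)
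8. Wen, M., Peng, J., Hu, C.: Strong convergence of some algorithms for λ-strict pseudo-contractions in Banach spaces. Afr. Mat. **27**, 491–500 (2016)
9. Matsushita, S., Takahashi, W.: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl. Math. Comput. **196**, 422–425 (2008)
10. Neumann, E.: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4) (2015)
11. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
12. Bravo, M., Cominetti, R., Lee, J.: Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996
13. Smith, M.A.: On the norms of metric projections. J. Approx. Theory **31**, 224–229 (1981)
14. Franchetti, C.: The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. Boll. Unione Mat. Ital. B (7) **4**, 803–821 (1990)
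15. Goebel, K., Kirk, W.A.: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
16. Pisier, G.: Martingales with values in uniformly convex spaces. Isr. J. Math. **20**, 326–350 (1975)
17. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
18. Shargorodsky, E., Sharia, T.: Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925
19. James, R.C.: Inner products in normed linear spaces. Bull. Am. Math. Soc. **53**, 559–564 (1947)
20. Heinävaara, O.: Tracial joint spectral measures. Invent. Math. **239**, 505–526 (2025)
21. Heinrich, S.: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72–104 (1980)
22. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)
23. Maurey, B., Pisier, G.: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Stud. Math. **58**, 45–90 (1976)
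24. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
25. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
26. Wu, J.: Finite-codimensional geometry and nonlinear rigidity in Banach spaces. arXiv:2612.43981
27. Devillanova, G., Solimini, S., Tintarev, C.: A notion of weak convergence in metric spaces. arXiv:1409.6463
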